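# Multicriteria Network Design within a Factor of 2 + ε for Any Fixed Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the edge-connectivity survivable network design problem with arbitrary requirements and $k$ nonnegative linear budget constraints. For every fixed $k$ and $\varepsilon>0$, we show that there is a deterministic polynomial time algorithm which, whenever the budgets can be met, finds a feasible network exceeding each budget by a factor of at most $2+\varepsilon$. Up to $\varepsilon$, this is Jain's guarantee for a single cost function. The best published factor was $k$, which is also the integrality gap of the cut relaxation. The result holds for all weakly supermodular requirement functions with a most-violated-cut oracle, and hence also for element connectivity. The degree of the polynomial depends on $k$ and $\varepsilon$, and we give no explicit bound on it.

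## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph without loops. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. In the *Edge-Connectivity Survivable Network Design Problem* (EC-SNDP) we are given integers $r_{uv}\ge0$, and we must choose $F\subseteq E$ containing $r_{uv}$ edge-disjoint paths between every two vertices $u,v$. The incidence vectors of such sets are the solutions of

$$\sum_{e\in\delta(S)}x_e\ge f(S)\quad\forall S\subseteq V,\qquad x\in\{0,1\}^E, \tag{1}$$

where $f(S)$ is the largest requirement of a pair separated by $S$. With one linear cost function, Jain's iterative rounding algorithm [8] gives a 2-approximation.

A network is often judged by several criteria at once. Suppose that each edge has a cost vector $c_e\in\mathbb Q_+^k$, and that a budget vector $L\in\mathbb Q_+^k$ is given. A *$\lambda$-approximation algorithm* either finds a solution $F$ of (1) with $\sum_{e\in F}c_e\le\lambda L$, or correctly reports that no solution has cost at most $L$.

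For two criteria, the method of Marathe et al. [11] combined with [8] gives the factor 4. Krysta [9] obtained the factor 3 by studying extreme points of the cut relaxation with one additional constraint, and suggested that polyhedral arguments might also handle several constraints. Laddha, Singh and Vempala [10] obtained the factor $k$ for $k$ criteria, together with a matching integrality gap. To our knowledge, this is the best published factor for EC-SNDP.

More is known in special cases. For fixed $k$, paths and spanning trees have approximation schemes [6, 13]. Taziki and Vakilian [14] recently gave a randomized $O(\log r\log k)$-approximation when all requirements equal $r\ge2$. They also showed that, if $k$ is part of the input, no constant factor is possible unless NP has quasi-polynomial time algorithms.

We prove that a fixed number of criteria costs essentially nothing in Jain's guarantee. *For every fixed $k$ and $\varepsilon>0$, EC-SNDP with $k$ budgets has a deterministic polynomial time $(2+\varepsilon)$-approximation algorithm.* The requirements are arbitrary, and no edge may be duplicated. In fact, $f$ can be any weakly supermodular function with the oracle described in Section 2. The result concerns approximability only: we do not bound the exponent of the running time.

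The obstacle appears already for one pair $u,v$ with requirement 1. Join $u$ and $v$ by $k$ long disjoint paths. Let the $i$th path cost $k$ in criterion $i$, spread evenly over its edges, and nothing in the other criteria. The vector $x\equiv1/k$ meets unit budgets, but every integral solution exceeds one of them $k$ times. All edges are cheap, so the gap is not caused by a few expensive edges.

Our approach is to split the instance along a cut $X$ that an unknown good solution crosses exactly $f(X)$ times. The two sides are then independent, and many small independent pieces can be balanced against each other. Such a cut need not exist, and we do not search for it directly. Instead, the algorithm *records* polynomially many cuts, and we prove that it competes with every nearly integral vector satisfying just the recorded constraints. In the analysis we may therefore delete edges from the unknown solution. Either the algorithm does not notice the deletion, or one of its recorded cuts was tight. An uncrossing argument shows that a cut obtained in this way has substantial cost on both sides.

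## 2 A polyhedral theorem

We fix $k\ge1$ and a rational $\varepsilon\in(0,1]$, and put $\rho=2+\varepsilon$.

An edge *touches* $S$ if it has an end in $S$, is *inside* $S$ if it has both ends there, and *crosses* $S$ if it lies in $\delta(S)$. We write $d_F(S)=|F\cap\delta(S)|$, $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_ec_ex_e$, and we identify edge sets with their incidence vectors. The *weight* of an edge is $w_e=\|c_e\|_1$, and $w(x)=\sum_ew_ex_e$. A scalar added to a vector is added to every coordinate.

A vector $x$ *covers* a family $\mathcal X$ of vertex sets if $x(\delta(S))\ge f(S)$ for all $S\in\mathcal X$. It *covers $f$* if this holds for all $S\subseteq V$. Let $\Pi(f)$ be the polytope of vectors in $[0,1]^E$ that cover $f$. A set $S$ is *tight* for $x$ if $x(\delta(S))=f(S)$.

An *instance* consists of $G$, $c$ and a function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$. We require $f$ to be *weakly supermodular*: all $X,Y\subseteq V$ satisfy at least one of

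$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y), \tag{2}$$
$$f(X)+f(Y)\le f(X\setminus Y)+f(Y\setminus X). \tag{3}$$

Symmetry is no restriction, since $f(S)$ can be replaced by $\max\{f(S),f(V\setminus S)\}$. We assume an oracle that evaluates $f$ and that, given nonnegative capacities on the pairs of vertices, maximizes $f(S)$ minus the capacity of the cut $S$. For EC-SNDP this takes one minimum cut computation per pair.

The following operations preserve these assumptions:

- deleting edges;
- *buying* an edge set $F$, which replaces $(E,f)$ by $(E\setminus F,f-d_F)$;
- subtracting a positive integer from $f$ on all sets other than $\emptyset$ and $V$;
- contracting a vertex set, for which the oracle is given large capacities inside that set.

We use three known facts. All computations in them take polynomial time, and distributions are given as explicit lists.

**(F1)** Given $x\in\Pi(f)$, one can find a distribution on edge sets $F$ covering $f$ with $\Pr[e\in F]\le2x_e$ for all $e$. This is Jain's algorithm [8] combined with the decomposition method of Carr and Vempala [2].

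**(F2)** Given $x\in\Pi(f)$ with positive entries and a list of tight sets, one can find a laminar family of tight sets whose cut vectors are linearly independent and span the cut vectors of the list. This is the uncrossing procedure in the proof of Lemma 4.2 of [8].

**(F3)** Given $b$, the ellipsoid method [7] finds one of two things. The first is an extreme point of $\{x\in\Pi(f):c(x)\le b\}$, with constraints that define it. The second is a family $\mathcal X$ that is covered by no $y\in[0,1]^E$ with $c(y)\le b$.

### 2.1 Extreme points without a large entry

By the example in Section 1, an extreme point may have no entry above $1/k$. We show that if rounding at the threshold $1/\rho$ is impossible, then the support decomposes along tight cuts of constant size. Put $q=\lceil(k+1)\rho/\varepsilon\rceil$. Given a laminar family $\mathcal L$, the *owner* of an edge is the smallest member of $\mathcal L\cup\{V\}$ containing both of its ends.

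**Theorem 1.** *Let $x$ be an extreme point of $\Pi(f)$ with $k$ additional linear constraints, and suppose that $0<x_e<1/\rho$ for all $e\in E$. Then there is a laminar family $\mathcal L$ of tight sets such that every $R\in\mathcal L\cup\{V\}$ is crossed by at most $q$ edges, owns at most $q$ edges, and has at most $3q$ children. It can be computed in polynomial time from the constraints defining $x$.*

*Proof.* At least $|E|-k$ of the $|E|$ independent constraints defining $x$ are cut constraints. So (F2) gives a laminar family $\mathcal L$ with independent cut vectors and $|\mathcal L|\ge|E|-k$.

We use the fractional tokens of Nagarajan, Ravi and Singh [12]. An edge $e=uv$ gives $x_e$ to the smallest member of $\mathcal L$ containing $u$, gives $x_e$ to the smallest member containing $v$, and gives $1-2x_e$ to the smallest member containing both. A share without a recipient is lost.

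Let $R\in\mathcal L$ have children $R_1,\dots,R_s$, and call a vertex of $R$ *free* if it lies in no child. The table shows what an edge gives to $R$, and its coefficient in $x(\delta(R))-\sum_ix(\delta(R_i))$.

| Ends of $e$ | Given to $R$ | Coefficient |
|---|---|---|
| one free, one outside $R$ | $x_e$ | $1$ |
| one free, one in a child | $1-x_e$ | $-1$ |
| in two different children | $1-2x_e$ | $-2$ |
| both free | $1$ | $0$ |

For all other edges both numbers are zero. Since all these sets are tight, $R$ receives an integer. This integer is positive, because otherwise the cut vector of $R$ would be the sum of those of its children.

There are $|E|\le|\mathcal L|+k$ tokens in total. Hence no set receives more than $k+1$, and at most $k$ tokens are lost. Since $1-2x_e>\varepsilon/\rho$, every member of $\mathcal L\cup\{V\}$ owns at most $q$ edges.

Now fix $R\in\mathcal L$, and replace each member of $\mathcal L$ that properly contains $R$ by its complement. The new family is laminar, consists of tight sets, and has the same cut vectors, so the count applies to it. Here $R$ is a maximal member, so every edge of $\delta(R)$ loses its share $1-2x_e$. Thus $|\delta(R)|\le q$.

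Finally, every child of a set $R\in\mathcal L\cup\{V\}$ is crossed by some edge, and this edge either crosses $R$ or is owned by $R$. So $R$ has at most $q+2q$ children. □

### 2.2 Rounding to an almost feasible solution

**Theorem 2.** *For every $\gamma>0$ there are constants $\theta,\eta,\Delta>0$ with the following property. Suppose that $w_e\le\theta$ for all $e$, that $\|b\|_1\le k+2$, and that some $x\in\Pi(f)$ has $c(x)\le b$. Then we can find in polynomial time a set $A\subseteq E$ with $c(A)\le\rho b+\gamma$ such that*

$$\sum_{Y\in\mathcal Y}\big(f(Y)-d_A(Y)\big)\le\Delta\quad\text{for every family $\mathcal Y$ of pairwise disjoint sets.} \tag{4}$$

*If $A$ does not cover $f$, we also find a distribution on sets $S$ with $d_A(S)<f(S)$ such that*

$$\Pr[e\in\delta(S)]\le w_e/\eta\quad\text{for all }e\in E\setminus A. \tag{5}$$

*Proof.* We may take $\gamma$ rational. Put

$$\zeta=\frac{\gamma}{6k(3q+1)},\quad t=\Big\lceil\frac{k+2}{\zeta}\Big\rceil,\quad \theta=\min\Big\{\frac\zeta q,\frac{\gamma}{3tq}\Big\},\quad \Delta=t(t+1)q,\quad \eta=\frac{\gamma}{6\Delta}.$$

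We need the following standard form of the Shapley–Folkman lemma.

**Lemma 1.** *Let $\mathbf F_1,\dots,\mathbf F_s$ be random edge sets with explicit distributions, each either deterministic or of expected weight at most $\lambda$. In polynomial time we can choose outcomes $F_i$ with $\sum_ic(F_i)\le\sum_i\mathbb E\,c(\mathbf F_i)+k\lambda$.*

*Proof.* Treat the probabilities of the outcomes as variables. They satisfy $s$ normalization equations and $k$ inequalities bounding the total expected cost by its present value. An extreme point has at most $s+k$ positive variables, so it fixes the outcome for all but $k$ indices. For each remaining index, take the outcome of least weight in the original distribution. □

*Step 1: iterative rounding.* We maintain a set $A_0$ of bought edges, initially empty. Compute an extreme point $x$ of the residual polytope with the constraints $c(A_0)+\rho c(x)\le\rho b$. Delete the edges with $x_e=0$, buy those with $x_e\ge1/\rho$, and repeat. The restriction of $x$ shows that the next program is feasible.

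If no edge remains, then $A=A_0$ covers $f$ and we are done. Otherwise we stop with a residual function $h=f-d_{A_0}$ and a point $x$ to which Theorem 1 applies. Note that $w(x)\le k+2$.

*Step 2: rounding in cells.* We work in the residual graph. Give each $R\in\mathcal L\cup\{V\}$ the load $\sum w_ex_e$, summed over the edges it owns. This is at most $q\theta\le\zeta$. Process $\mathcal L$ from the leaves upwards. Mark a set if its current load is at least $\zeta$, and otherwise pass its load to its parent. At most $t$ sets are marked, and no load exceeds $(3q+1)\zeta$.

The marked sets partition $V$ into at most $t+1$ *cells*, where two vertices share a cell if no marked set separates them. The edges inside a cell satisfy $\sum w_ex_e\le(3q+1)\zeta$.

Take the random cover of $h$ given by (F1), and apply Lemma 1 to its restrictions to the individual cells. Let $A_1$ consist of the chosen outcomes and the at most $tq$ residual edges between different cells. Then $c(A_1)\le2c(x)+2\gamma/3$.

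Put $\varphi=h-d_{A_1}$. Every marked set $R$ has $\varphi(R)\ge-q$, since $h(R)=x(\delta(R))\ge0$. Say that $Y$ *splits* a cell if it contains some but not all of its vertices. If $Y$ splits at most one cell, then $A_1$ contains all edges by which some cover of $h$ crosses $Y$. Hence $\varphi(Y)\le0$.

If $Y$ splits $s\ge2$ cells, choose a marked set $R$ separating two of them, and apply (2) or (3) to $\varphi$, $Y$ and $R$. Of the two sets on the right-hand side, one splits exactly those of the $s$ cells that lie in $R$, and the other splits exactly the rest. Induction gives $\varphi(Y)\le(s-1)q$. Thus $\varphi\le tq$ everywhere.

Now let $Y_1,\dots,Y_s$ be disjoint, and let $R$ be marked. Start with $U=R$. For $i=1,\dots,s$, replace the pair $(U,Y_i)$ by $(U\cup Y_i,\,Y_i\cap U)$ or by $(U\setminus Y_i,\,Y_i\setminus U)$, without decreasing the sum of the two values of $\varphi$. By disjointness, $Y_i$ becomes $Y_i\cap R$ or $Y_i\setminus R$. The value $\varphi(U)$ is at least $-q$ at the start and at most $tq$ at the end. So $\sum_i\varphi(Y_i)$ falls by at most $(t+1)q$.

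After this has been done for all marked sets, each $Y_i$ lies within one cell, and the sum is at most 0. This proves (4) for $A=A_0\cup A_1$, and hence for all its supersets.

*Step 3: cheap augmentation.* We return to the original graph and repair the most deficient cuts first, as in [5]. Let $\tau$ be the maximum of $f-d_A$, so $\tau\le\Delta$. If $\tau=0$, we stop. Otherwise minimize $w(z)$ over $z\ge0$ supported on $E\setminus A$, subject to $z(\delta(S))\ge1$ whenever $f(S)-d_A(S)=\tau$. This is the cut relaxation for $f-d_A-(\tau-1)$, in which upper bounds on $z$ are unnecessary.

If the optimum is at most $\eta$, then (F1) gives edges of weight at most $2\eta$ whose addition to $A$ decreases $\tau$. We add them and repeat. If the optimum exceeds $\eta$, we compute an optimal dual solution of polynomial support [7] and normalize it. This gives (5). The step adds weight at most $2\eta\Delta=\gamma/3$, which completes the proof of Theorem 2. □

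## 3 The algorithm

Put $\mu=\varepsilon/(2k)$, $\kappa=\varepsilon/k^2$ and $\gamma=\kappa\mu^2/8$. Take $\theta,\eta,\Delta$ from Theorem 2, and let

$$K=\lceil4(k+1)/\eta\rceil,\qquad W=3k+7.$$

Every set $A$ produced by Theorem 2 has $w(A)\le W$. Call an instance *fine* if $w_e\le\theta$ for all $e$.

A *plan* is a list of random edge sets, each either deterministic or of expected weight at most $2\mu$, such that the union of any choice of outcomes covers $f$. Its *cost* is the sum of the expected cost vectors. The algorithm works with plans and chooses their outcomes only at the very end.

Let $\emptyset\ne X\subsetneq V$, and let $C\subseteq\delta(X)$ have $|C|=f(X)$. *Splitting at $(X,C)$* produces two instances. To obtain $I_1$, buy $C$, keep only the edges inside $X$, and contract $V\setminus X$. The instance $I_2$ is defined in the same way with the sides exchanged.

**Lemma 2.** *If $F_1$ and $F_2$ are feasible for $I_1$ and $I_2$, then $F=F_1\cup F_2\cup C$ covers $f$. Hence plans for $I_1$ and $I_2$, together with $C$, form a plan for the original instance.*

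*Proof.* The function $\varphi=f-d_F$ vanishes at $X$. It is nonpositive on the subsets of $X$, on the subsets of $V\setminus X$, and on their complements. For any $Y$, applying (2) or (3) to $X$ and $Y$ gives $\varphi(Y)\le0$. □

The next definition is the guarantee that we maintain in the recursion. The *fractional weight* of $y\in[0,1]^E$ is $\sum_{e:\,y_e<1}w_ey_e$.

**Definition.** A real number $m>0$ is *tractable* if there are a *tolerance* $\alpha>0$ and a polynomial time procedure $P_m$ with the following behaviour. On a fine instance, $P_m$ outputs a list of plans and records a family of vertex sets. Whenever $y\in[0,1]^E$ covers the recorded family, has $w(y)\le m$, and has fractional weight at most $\alpha$, some plan in the list costs at most

$$\rho\,c(y)+\kappa m^2. \tag{6}$$

The vector $y$ need not cover $f$. We regard all families of cuts below as closed under complementation.

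**Lemma 3.** *Every $m\in(0,\mu/2]$ is tractable.*

*Proof.* Choose a rational $\sigma>0$ with $k\sigma\le\mu/2$ and $2\sigma\le\kappa m^2$. Apply (F3) to every $b\in(\sigma\mathbb Z_+)^k$ with $\|b\|_1\le\mu$. If it returns a family, record that family. If it returns a point, output the random cover from (F1) as a plan.

Given $y$, round $c(y)$ up to a grid point $b$. Since $y$ covers the recorded sets, (F3) returned a point for this $b$. The resulting plan costs at most $2b\le2c(y)+\kappa m^2$. □

Now let $m\in[\mu/2,k]$, and suppose that all smaller positive numbers are tractable. Set $\alpha_K=1$. For $j=K-1,\dots,0$, choose positive rational constants in the following order.

**(C1)** An integer $M_j$ with $M_j>\Delta+96W\sqrt{M_j}/\alpha_{j+1}$.

**(C2)** A number $\beta_j\le m/2$ with $32KM_j^2\beta_j\le\eta$.

**(C3)** A number $\xi_j<\beta_j/2$ with $(m+4\xi_j)^2\le m^2+\beta_j^2$. Let $\Gamma_j$ be the finite set of positive multiples of $\xi_j$ that are smaller than $m$.

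**(C4)** A number $\alpha_j$ such that $4\alpha_j$ is at most the tolerance of every member of $\Gamma_j$, and

$$\alpha_j\le\min\Big\{\frac{\alpha_{j+1}}{32},\frac{\xi_j}{5},\frac{\kappa\beta_j^2}{12}\Big\},\qquad 2\alpha_jM_j^3\Big(\frac{16}{\alpha_{j+1}}+\frac{2K}{\eta}\Big)\le\frac18 .$$

Finally, put $\alpha=\min\{\alpha_0/2,\eta/8\}$. The procedure is given in Figure 1.

---

**Procedure $P_m$.** For every $b\in(\frac\gamma3\mathbb Z_+)^k$ with $\|b\|_1\le k+2$:

1. Apply (F3). If it returns a family, record it and go to the next $b$.
2. Compute $A$ by Theorem 2. If $A$ covers $f$, output it as a plan and go to the next $b$. Otherwise let $\mathcal X_K$ be the support of the distribution in (5).
3. For $j=K-1,\dots,0$:
   - Let $\mathcal X_j$ consist of all Boolean combinations of at most $2M_j$ members of $\mathcal X_{j+1}$.
   - For every $X\in\mathcal X_{j+1}\setminus\{\emptyset,V\}$, consider all $C\subseteq\delta(X)$ with $|C|=f(X)$ that differ from $A\cap\delta(X)$ in at most $\Delta+16W/\alpha_{j+1}$ edges.
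   - For each such pair and all $m_1,m_2\in\Gamma_j$, split at $(X,C)$, run $P_{m_1}$ on $I_1$, and run $P_{m_2}$ on $I_2$. Output all combinations of their plans given by Lemma 2. Add the sets they record to $\mathcal X_j$, undoing the contractions.
4. Record $\mathcal X_0$.

**Fig. 1.** The recursive splitting procedure.

---

We have $\mathcal X_K\subseteq\dots\subseteq\mathcal X_0$. All parameters are constants, and $P_m$ makes polynomially many calls to finitely many polynomial time procedures. Therefore it runs in polynomial time.

## 4 The analysis

We prove (6) for slightly heavier vectors than the definition requires. Fix $y\in[0,1]^E$ that covers all sets recorded by $P_m$, has $w(y)\le m+\alpha$, and has fractional weight at most $\alpha$. Let $O=\{e:y_e=1\}$. The *excess* of a vector $y'$ is

$$\operatorname{ex}(y')=\sum_{e\notin O}w_ey'_e .$$

Consider the iteration in which $b$ is $c(y)$ rounded up to the grid. Step 1 cannot return a family, because $y$ would cover it. If $A$ covers $f$, then (6) holds, since $c(A)\le\rho c(y)+2\gamma$ and $2\gamma\le\kappa m^2$. So we assume that Step 3 is reached.

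### 4.1 Obtaining tight cuts

Write $x^+$ for the vector with entries $\min\{1,2x_e\}$.

**Lemma 4.** *Let $x\in[0,1]^E$, and suppose that exactly $n$ edges of $\delta(X)$ have $x_e\ge1/2$.*

*(i) If $x(\delta(X))\ge f(X)-1/2$, then $x^+(\delta(X))\ge f(X)$.*

*(ii) If $x(\delta(X))\ge f(X)>n$, then $x^+(\delta(X))\ge f(X)+1$.*

*Proof.* Part (i) is clear if $n\ge f(X)$. If $n\le f(X)-1$, both parts follow from $x^+(\delta(X))\ge n+2\big(x(\delta(X))-n\big)$. □

For $S\in\mathcal X_K$, put $B_S=\delta(S)\setminus A$. Call $S$ *normal* if $|O\cap B_S|\le K$ and $y(B_S\setminus O)\le1/2$. Under the distribution (5), these two quantities have expectations at most $K/4$ and $1/8$. So $S$ is normal with probability at least $1/2$.

We now remove the edges of $O\cap B_S$ one at a time, allowing a cheap fractional repair after each removal. Since $A$ violates $S$, some removal must fail.

**Lemma 5.** *For every normal $S$ there are an index $j=j(S)\in\{0,\dots,K-1\}$, a vector $y^S\in[0,1]^E$, and an edge $e_S\in O\cap B_S$ with the following properties. Here $O_S=\{e:y^S_e=1\}$ and $E_S=E\setminus(O_S\cup B_S)$.*

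*(a) The vector $y^S$ is $1$ on $O\setminus B_S$ and on $e_S$, is integral on $O\cap B_S$, and is $0$ on $B_S\setminus O$.*

*(b) It covers $\mathcal X_j$, and $\operatorname{ex}(y^S)\le2\alpha_j$.*

*(c) There is a distribution $\mathcal D_S$ on the sets $X\in\mathcal X_{j+1}$ with $d_{O_S}(X)=f(X)$ and $e_S\in\delta(X)$, under which $\Pr[g\in\delta(X)]\le2w_g/\alpha_{j+1}$ for all $g\in E_S$.*

*Proof.* Say that a vector in $[0,1]^E$ is at *stage $j$* if:

- it covers $\mathcal X_j$ and has excess at most $\alpha_j$;
- it is $1$ on $O\setminus B_S$;
- on $B_S$ it is the incidence vector of at most $K-j$ edges of $O$.

Set the entries of $y$ on $B_S\setminus O$ to zero, and apply the operation $x\mapsto x^+$. By Lemma 4(i), the result is at stage 0.

A vector at any stage covers $S$, and $d_A(S)<f(S)$. So it equals 1 on some edge of $B_S$. In particular, there is no vector at stage $K$. Take a vector $x$ at the largest possible stage $j$. Put $y^S=x^+$, and let $e_S$ be an edge of $B_S$ on which $x$ equals 1. Then (a) and (b) hold.

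Let $\mathcal T$ be the family of sets described in (c). Suppose that some $z\ge0$ supported on $E_S$ has $w(z)\le\alpha_{j+1}/2$ and $z(\delta(X))\ge1$ for all $X\in\mathcal T$. Form $\min\{1,y^S+z\}$, and set its entry at $e_S$ to zero.

This vector covers every $X\in\mathcal X_{j+1}$. That is clear if $e_S\notin\delta(X)$ or $d_{O_S}(X)>f(X)$. If $d_{O_S}(X)<f(X)$, it follows from Lemma 4(ii). In the remaining case $X\in\mathcal T$, and $z$ replaces the missing unit. The excess is at most $2\alpha_j+\alpha_{j+1}/2\le\alpha_{j+1}$. So the vector is at stage $j+1$, a contradiction.

Thus no such $z$ exists. By linear programming duality, there are nonnegative multipliers on $\mathcal T$ with sum greater than $\alpha_{j+1}/2$, such that the sets crossed by any $g\in E_S$ have total multiplier at most $w_g$. Normalizing them gives $\mathcal D_S$. □

Note that $A\setminus O_S\subseteq E_S\subseteq E\setminus O$.

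Call a vertex set *$j$-light* if the edges of $O$ touching it have total weight less than $\beta_j$. Call it *$j$-balanced* if neither it nor its complement is $j$-light. A normal set $S$ is *good* if a sample from $\mathcal D_S$ is $j(S)$-balanced with probability greater than $1/2$.

**Lemma 6.** *If a good set exists, then $P_m$ outputs a plan satisfying (6).*

*Proof.* Let $S$ be good, let $j=j(S)$, and draw $X$ from $\mathcal D_S$. The expectation of $y^S(\delta(X)\setminus O_S)$ is at most $4\alpha_j/\alpha_{j+1}\le1/8$. The expectation of $d_{A\setminus O_S}(X)$ is at most $2W/\alpha_{j+1}$. By Markov's inequality, some $j$-balanced $X$ in the support satisfies

$$y^S(\delta(X)\setminus O_S)\le1/2,\qquad d_{A\setminus O_S}(X)\le8W/\alpha_{j+1}.$$

Let $C=O_S\cap\delta(X)$. Then $|C|=f(X)$, and (4) gives

$$|C\setminus A|=f(X)-d_A(X)+d_{A\setminus O_S}(X)\le\Delta+8W/\alpha_{j+1}.$$

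Hence the procedure splits at $(X,C)$ in round $j$.

Set the entries of $y^S$ on $\delta(X)\setminus C$ to zero, apply $x\mapsto x^+$, and call the result $y'$. By Lemma 4(i), it covers $\mathcal X_j$. It is integral on $O$, so both its excess and its fractional weight are at most $4\alpha_j$.

Let $y_1,y_2$ be the restrictions of $y'$ to $I_1,I_2$. On $\delta(X)$, the vector $y'$ is the incidence vector of $C$. Therefore $y_1$ and $y_2$ cover, in their respective instances, all sets recorded by the calls for $(X,C)$. Their fractional weights are within the tolerances by (C4).

Since $X$ is balanced and $\alpha\le\alpha_j$,

$$w(y_1),\,w(y_2)\le m+5\alpha_j-\beta_j,\qquad w(y_1)+w(y_2)\le m+5\alpha_j .$$

Put $s=\max\{\beta_j,\,w(y_1)-5\alpha_j\}$. Then $\beta_j\le s\le m-\beta_j$, $w(y_1)\le s+\xi_j$ and $w(y_2)\le m-s+\xi_j$. Round these two upper bounds up to multiples $m_1,m_2$ of $\xi_j$. Both numbers lie in $\Gamma_j$ and are at least $\beta_j$, and their sum is at most $m+4\xi_j$. By (C3),

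$$m_1^2+m_2^2\le(m+4\xi_j)^2-2\beta_j^2\le m^2-\beta_j^2 .$$

The guarantees of $P_{m_1}$ and $P_{m_2}$ now give a combined plan of cost at most

$$\rho c(y')+\kappa(m^2-\beta_j^2)\le\rho c(y)+12\alpha_j+\kappa(m^2-\beta_j^2)\le\rho c(y)+\kappa m^2. \qquad\square$$

### 4.2 Some tight cuts are balanced

**Lemma 7.** *A good set exists.*

*Proof.* Suppose not. We sample many light tight sets and uncross them into a disjoint family that contradicts (4).

*Sampling.* For some $j$, the event that $S$ is normal and $j(S)=j$ has probability at least $1/(2K)$. Condition on this event, and write $M=M_j$ and $a=\alpha_{j+1}$.

For each such $S$, a sample from $\mathcal D_S$ has a $j$-light side with probability at least $1/2$. Each side contains exactly one end of $e_S$. So $e_S$ has an end $p_S$ whose side is light with probability at least $1/4$. Condition $\mathcal D_S$ on this event, and let $X$ denote the side containing $p_S$. Now $X$ is always light, and

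$$\Pr[g\in B_S]\le\frac{2Kw_g}{\eta}\quad(g\in E),\qquad \Pr[g\in\delta(X)\mid S]\le\frac{8w_g}{a}\quad(g\in E_S). \tag{7}$$

Draw $S_1,\dots,S_M$ independently. For each $i$, draw two independent sets $X_i,X_i'$ from the distribution belonging to $S_i$, and put $Z_i=X_i\cap X_i'$. Write $y^i,O_i,E_i,B_i,e_i,p_i$ for the objects belonging to $S_i$, and let

$$N_i=\big(\delta(X_i)\cup\delta(X_i')\big)\setminus(O\cup O_i).$$

Call an edge $g\in A$ *exposed* if, for some $i$, it lies in $\delta(Z_i)\setminus O_i$ and is inside none of $Z_{i+1},\dots,Z_M$. We claim that the following three events occur together with positive probability.

**(E1)** For $i\ne l$, no edge of $O\cap B_l$ touches $X_i\cup X_i'$.

**(E2)** For all $i,l$, we have $y^l(N_i)<1/M$.

**(E3)** At most $48W\sqrt M/a$ edges are exposed.

The sets $X_i,X_i'$ are light and independent of $S_l$. By (7) and (C2), event (E1) fails with probability at most $2M^2\cdot2K\beta_j/\eta\le1/8$.

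For (E2), note that $N_i\subseteq E_i\cup(B_i\setminus O)$. Conditioning on $S_i$ and $S_l$ shows that $\mathbb E\,y^l(N_i\cap E_i)\le2\alpha_j\cdot16/a$. The quantity $y^l(B_i\setminus O)$ is zero for $l=i$, and otherwise has expectation at most $2\alpha_j\cdot2K/\eta$. By Markov's inequality and (C4), event (E2) fails with probability at most $1/8$.

For (E3), fix $g\in A$. Let $s=8w_g/a$, and let $\pi_S$ be the probability, given $S$, that $g$ is inside $X$. Then $g$ is inside each $Z_l$ with probability $\nu=\mathbb E\,\pi_S^2$, independently over $l$. Also $\mathbb E\,\pi_S\le\sqrt\nu$.

If $g\in\delta(Z_i)\setminus O_i$, then $g\in E_i$. Moreover, $g$ either crosses both $X_i$ and $X_i'$, or crosses one and is inside the other. The first case occurs for some $i$ with probability at most $\min\{1,Ms^2\}\le s\sqrt M$. The probability that $g$ is exposed through the second case is at most

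$$\sum_{i=1}^M2s\sqrt\nu\,(1-\nu)^{M-i}\le2s\sqrt\nu\,\min\{M,1/\nu\}\le2s\sqrt M .$$

Thus the expected number of exposed edges is at most $24W\sqrt M/a$, and (E3) fails with probability at most $1/2$. We fix an outcome satisfying all three events.

*A common deficiency function.* Define

$$D=\bigcup_i\big((O\setminus O_i)\cup\{e_i\}\big),\qquad H=(O\setminus D)\cup\bigcup_i(O_i\setminus O),\qquad \psi=f-d_H .$$

The function $\psi$ is weakly supermodular, and the $i$th term in the definition of $D$ is contained in $O\cap B_i$. Every vertex set in the rest of the proof is a Boolean combination of the $2M$ sampled sets, and so belongs to $\mathcal X_j$. For such a set $T\subseteq X_l\cup X_l'$, we claim that

$$\psi(T)\le1,\qquad\text{and}\qquad\psi(T)\le0\ \text{ if }p_l\notin T. \tag{8}$$

Indeed, $f(T)\le y^l(\delta(T))$. Consider an edge $g\in\delta(T)\setminus H$ with $y^l_g>0$. If $g\in O$, then $g\in O_l\cap D$, and (E1) forces $g=e_l$. This edge crosses $T$ only if $p_l\in T$. If $g\notin O$, then $g$ lies in no $O_i$ and crosses one of the sampled sets, so it lies in some $N_i$. By (E2), these edges contribute less than 1 to $y^l(\delta(T))$ in total. Since $\psi$ is integral, (8) follows.

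Next, every edge of $H$ crossing $X_l$ belongs to $O_l\setminus\{e_l\}$. For edges of $O$, this follows from the definition of $D$. Any other edge of $H$ has value 1 in some $y^i$, so by (E2) it is not in $N_l$, and must be in $O_l$. As $d_{O_l}(X_l)=f(X_l)$, we obtain $\psi(X_l)\ge1$. In the same way $\psi(X_l')\ge1$.

Neither difference of $X_l$ and $X_l'$ contains $p_l$. By (8), inequality (3) therefore fails for $\psi$ on this pair. So (2) holds, and (8) gives

$$\psi(Z_l)=1 .$$

*Uncrossing.* Starting with $\mathcal Y_0=\emptyset$, we construct families $\mathcal Y_l$ of disjoint subsets of $Z_1\cup\dots\cup Z_l$ with two properties:

- $\sum_{Y\in\mathcal Y_l}\psi(Y)\ge l$;
- an edge crossing a member of $\mathcal Y_l$ is not inside $Z_l$, and it crosses $Z_l$ or a member of $\mathcal Y_{l-1}$.

Put $Z=Z_l$ and $U=Z$, and process the members $Y$ of $\mathcal Y_{l-1}$ in turn. When $Y$ is processed, $U\cap Y=Z\cap Y$. This set avoids $p_l$ by (E1), so $\psi(U\cap Y)\le0$. If (2) holds for $\psi$ on $U,Y$, replace $U$ by $U\cup Y$ and discard $Y$. Otherwise (3) holds, and we replace $U$ by $U\setminus Y$ and $Y$ by $Y\setminus Z$. The sum of $\psi$ over $U$ and the family is initially at least $l$ and never decreases.

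Finally, apply (2) or (3) to $U$ and $Z$. By (8), both $\psi(U\cap Z)$ and $\psi(Z\setminus U)$ are at most $\psi(Z)$. So $U$ can be replaced by $U\cup Z$ or by $U\setminus Z$ without decreasing $\psi(U)$.

Let $\mathcal Y_l$ consist of $U$ and the surviving sets. These sets are disjoint. Each has the form $Q\cup Z$ or $Q\setminus Z$, where $Q$ is a union of members of $\mathcal Y_{l-1}$. Both properties follow.

An edge of $A\setminus H$ lies in no $O_i$, because $A\cap D=\emptyset$. If it crosses a member of $\mathcal Y_M$, the second property shows that it is exposed. An edge crosses at most two members of a disjoint family. So (E3) and (C1) give

$$\sum_{Y\in\mathcal Y_M}\big(f(Y)-d_A(Y)\big)\ge M-96W\sqrt M/a>\Delta .$$

This contradicts (4). □

### 4.3 The main theorem

**Lemma 8.** *Every $m\in(0,k]$ is tractable.*

*Proof.* Otherwise, let $m$ be the infimum of the numbers in $(0,k]$ that are not tractable. By Lemma 3, $m\ge\mu/2$. All smaller positive numbers are tractable, so the procedure of Figure 1 is defined. By Lemmas 6 and 7, it guarantees (6) for vectors of weight up to $m+\alpha$. Hence every number in $[m,m+\alpha]$ is tractable, contrary to the choice of $m$. □

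**Theorem 3.** *For every fixed $k$ and $\varepsilon>0$, there is a deterministic polynomial time $(2+\varepsilon)$-approximation algorithm for covering a weakly supermodular function, given by the oracle of Section 2, under $k$ nonnegative linear budget constraints. In particular, this holds for EC-SNDP with arbitrary requirements.*

*Proof.* If a budget is zero, delete the edges with positive cost in that criterion and replace the budget by 1. Then scale all budgets to 1. Suppose that $F^*$ covers $f$ and meets the budgets, so $w(F^*)\le k$.

As is customary for budgeted problems (see [6]), we guess the expensive edges. The set $F_0=\{e\in F^*:w_e>\theta\}$ has at most $k/\theta$ elements, so we can try all possibilities. Buy $F_0$, delete the other edges of weight greater than $\theta$, and run $P_k$ on the resulting fine instance.

For the correct guess, the incidence vector of $F^*\setminus F_0$ covers all sets and has fractional weight zero. So some plan costs at most $\rho\,c(F^*\setminus F_0)+\kappa k^2$. Apply Lemma 1 to this plan and add $F_0$. We obtain a cover of $f$ whose cost in every criterion is at most

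$$\rho+\kappa k^2+2k\mu=2+3\varepsilon .$$

If no guess and plan achieve this bound, we correctly report that $F^*$ does not exist. Running the construction with $\varepsilon/3$ in place of $\varepsilon$ proves the theorem. □

In the *element-connectivity* version of the problem, requirements are given between terminals, and the paths must be disjoint in edges and in non-terminal vertices [4]. Costs are on the edges.

**Corollary 1.** *Fix $k$ and $\varepsilon>0$. For EC-SNDP and for its element-connectivity version, one can compute in polynomial time a list of feasible networks such that, for every feasible $F^*$, some listed $F$ has $c(F)\le(2+\varepsilon)c(F^*)$. In particular, for every monotone norm of the $k$ costs, the list contains a $(2+\varepsilon)$-approximate minimizer.*

*Proof.* For element connectivity we use the hypergraph formulation of Chekuri and Rukkanchanunt [3]. Replace each non-terminal by one copy for each incident edge, and join these copies by a hyperedge. Let $f(S)$ be the largest requirement separated by $S$, minus the number of hyperedges split by $S$. A hypergraph cut function is symmetric and submodular, so $f$ is weakly supermodular. By Menger's theorem its covers are exactly the feasible networks. Minimum cuts in hypergraphs provide the oracle.

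Now, as in [13], apply Theorem 3 to all budget vectors whose entries are zero or powers of $1+\varepsilon$ in the range of possible costs. There are polynomially many such vectors. One of them lies between $c(F^*)$ and $(1+\varepsilon)c(F^*)$. Rescaling $\varepsilon$ gives the claim. □

## 5 Conclusions and further questions

We have shown that, up to $\varepsilon$, Jain's factor survives any fixed number of budget constraints, although the integrality gap grows linearly with their number. Theorem 1 describes what replaces the large entry of [8, 9] when several constraints are added.

The main question left open is the running time. The induction in Lemma 8 proves that the exponent is finite, but each tolerance depends on those of the procedures called, and we obtain no useful estimate. Is there a $(2+\varepsilon)$-approximation running in time $|E|^{\mathrm{poly}(k/\varepsilon)}$, or in time polynomial in the input with an exponent independent of $k$ and $\varepsilon$? Unlike the algorithm of [9], ours is also not claimed to be strongly polynomial. Finally, a factor below 2 would improve on Jain's theorem itself, but we do not know whether the factor exactly 2 is achievable for every fixed $k$.
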